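\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\corner}{corner}
\DeclareMathOperator{\CC}{CC}

\title{A Characterization of Hereditary Cutting Plane Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A cutting-plane procedure $K \mapsto K'$ is \emph{hereditary} if $F' = K' \cap F$ whenever $F$ is a face of $K$. Cornu\'ejols and Patil proved that this holds when the procedure is the intersection-cut closure of a fixed family of convex sets. We replace the sets by functions and obtain a condition that is necessary as well as sufficient: a monotone procedure is hereditary if and only if it is given by the convex envelopes of a fixed family of functions. Our main theorem shows that, under two further regularity conditions, concave piecewise linear functions suffice on compact sets. As a consequence, the property for bounded facets of rational polyhedra implies the property for all compact faces of closed convex sets, and even a uniform version for thin caps. An equivalent condition is that the admissible cuts be periodic under the addition of integral affine functions. This criterion accounts for the Chv\'atal closure and separates its pure and mixed-integer versions, which answers a question of Cornu\'ejols and Patil. It also gives the hereditary property for all $k$-halfspace closures, and for the Sherali--Adams and Lasserre hierarchies of non-polyhedral sets. Finally, we answer their second question by showing that the closure defined by all corner polyhedra is not hereditary.
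\end{abstract}

\section{Introduction}\label{sec:intro}

A cutting-plane procedure replaces a convex relaxation $K$ of an integer program by a smaller convex set $K'$, its \emph{closure}. Many arguments about closures proceed by induction on the dimension. They require that the procedure act on each face of $K$ as it would act on that face alone:
$$F' = K' \cap F \quad \text{for every face } F \text{ of } K.$$
Following \citet{CP}, we call this the \emph{hereditary property}. Here a face is a convex subset $F \subseteq K$ that contains every segment of $K$ whose relative interior meets $F$. Faces need not be exposed.

The known proofs of the property are of two kinds. For disjunctive procedures, one writes a point of $K' \cap F$ as a convex combination and observes that all its terms lie in $F$. For the Chv\'atal closure, one rotates a cut of $F$ until it becomes a cut of $K$. In this paper we give a general form of each argument, show that the two forms cover the same procedures on compact sets, and prove that, under natural assumptions, they cover all hereditary procedures.

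\subsection{Literature Review}

For a family $\LL$ of full-dimensional convex sets, the $\LL$-closure of $K$ is
$$R_\LL(K) := \bigcap_{L \in \LL} \conv(K \setminus \intr(L)).$$
This is the formulation by \citet{Averkov} of the intersection cuts of \citet{Balas}. The main theorem of \citet[Theorem~1]{CP} states that $R_\LL(F) = R_\LL(K) \cap F$ for every face $F$ of a convex set $K$. They apply it to split and lift-and-project cuts and, in a lifted space, to the Lov\'asz--Schrijver procedure and the Sherali--Adams and Lasserre hierarchies of polyhedra. They also give a sufficient condition for cuts indexed by bases, and they close with two questions. Is there a structural criterion that accounts for the Chv\'atal closure, and distinguishes it from its mixed-integer version, which is not hereditary? Is the closure defined by all corner polyhedra hereditary?

The Chv\'atal closure is hereditary on rational polyhedra by the rotation argument of \citet{Schrijver}. \citet{DS} and \citet{DDV} used Diophantine approximation to treat irrational polytopes and compact convex sets, and Lemma~3 of \citet{BP} covers compact exposed faces of closed convex sets. We borrow both the rotation and the use of Diophantine approximation from these papers. In the axiomatic frameworks of \citet{PS} and \citet{DP}, versions of the property appear as assumptions. The fact that convex envelopes are compatible with faces is familiar in global optimization (see \citealp{TS}). We are not aware of an earlier necessary and sufficient condition for the hereditary property.

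The $k$-halfspace closure is due to \citet{BJ}, who point to \citet{Keller} for related operators. Intersections of corner polyhedra were studied by \citet{Bell} and \citet{BF}. They give the integer hull in dimension two, but not in dimension three.

\subsection{Contributions and Outline}

In Section~\ref{sec:G} we extend $\LL$-closures to \emph{$\G$-closures}, where $\G$ is a family of functions. Theorem~\ref{thm:general} states that these are exactly the monotone hereditary procedures. It contains Theorem~1 of \citet{CP} and supplies a converse in the same generality. That converse is elementary, and it uses functions with infinite values.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. It concerns \emph{regular} procedures, which are monotone, continuous from above, and unaffected by the introduction of a slack variable. For these, the following are equivalent: the hereditary property for bounded facets of rational polyhedra, a description by \emph{periodic rules}, a description as a $\G$-closure with concave piecewise linear functions, the hereditary property for all compact faces of closed convex sets, and a uniform version of that property. Theorem~\ref{thm:poly} gives the corresponding characterization for all faces of rational polyhedra.

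Section~\ref{sec:applications} applies these results to the Chv\'atal and $k$-halfspace closures and to the Sherali--Adams and Lasserre hierarchies. Section~\ref{sec:counter} shows that functions cannot be replaced by sets, and that compactness cannot be dropped from Theorem~\ref{thm:main}. Section~\ref{sec:corner} settles the question on corner polyhedra in the negative.

\subsection{Notation}

Let $\A_n$ be the space of affine functions on $\R^n$, and let $\Lambda_n \subset \A_n$ be the lattice of those whose $n+1$ coefficients are integers. We write $\|a\|$ for the largest absolute value of a coefficient of $a \in \A_n$ and put $w(x) := 1 + \|x\|_1$, so that $|a| \le \|a\|\, w$. A \emph{concave polyhedral} function is the minimum of finitely many affine functions. We let $\BB$ denote the unit ball of the maximum norm, and $P_I := \conv(P \cap \Z^n)$. If $P$ is a rational polyhedron, then $P_I$ is empty or is a polyhedron with the same recession cone as $P$ \citep{Meyer}.

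For a nonempty polyhedron $P = \{b_1 \le 0, \dots, b_m \le 0\}$ with $b_i \in \A_n$, we call $h := \max\{0, b_1, \dots, b_m\}$ a \emph{violation function} of $P$. By \citet{Hoffman}, the distance to $P$ is at most a constant times $h$. Hence, if $P$ is bounded, there is a constant $W$ with
\begin{align}
    w \le W(1 + h) \quad \text{on } \R^n. \label{eq:hoffman}
\end{align}
A procedure is \emph{monotone} if $K_1 \subseteq K_2$ implies $K_1' \subseteq K_2'$. For such a procedure the inclusion $F' \subseteq K' \cap F$ is automatic.

\section{Convex Envelopes and the \texorpdfstring{$\G$}{G}-Closure}\label{sec:G}

\subsection{The \texorpdfstring{$\G$}{G}-Closure}

Let $K \subseteq \R^n$ be convex and let $g : \R^n \to \R \cup \{\pm\infty\}$. The \emph{convex envelope} of $g$ over $K$ is
$$g_K(x) := \inf\Big\{ \sum_{i=1}^r \lambda_i g(p_i) \ :\ x = \sum_{i=1}^r \lambda_i p_i,\ p_i \in K,\ \lambda_i > 0,\ \sum_{i=1}^r \lambda_i = 1,\ r \ge 1 \Big\}, \qquad x \in K,$$
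where a sum that contains the term $-\infty$ equals $-\infty$. For a family $\G$ of such functions, define
$$R_g(K) := \{x \in K : g_K(x) \le 0\}, \qquad R_\G(K) := K \cap \bigcap_{g \in \G} R_g(K).$$
We call the convex set $R_\G(K)$ the \emph{$\G$-closure} of $K$. It contains every point of $K$ at which all $g \in \G$ are nonpositive, so nonpositivity on the mixed-integer points plays the role of lattice-freeness. If $g = +\infty$ on $\intr(L)$ and $g = 0$ elsewhere, then $R_g(K) = \conv(K \setminus \intr(L))$. Every $\LL$-closure is therefore a $\G$-closure. Throughout, our families do not depend on the set $K$.

\subsection{The Hereditary Property for \texorpdfstring{$\G$}{G}-Closures}

\begin{theorem}\label{thm:general}
Let $\mathcal{C}$ be a class of convex subsets of $\R^n$ that is closed under taking faces, and let a procedure assign a convex set $K' \subseteq K$ to each $K \in \mathcal{C}$. The procedure is monotone and hereditary if and only if there is a family $\G$ such that $K' = R_\G(K)$ for all $K \in \mathcal{C}$.
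\end{theorem}

\begin{proof}
Enlarging $K$ can only decrease $g_K$, so $R_\G$ is monotone. If a point of a face $F$ of $K$ is a convex combination, with positive weights, of points of $K$, then all these points lie in $F$ \citep[Lemma~1]{CP}. Hence $g_K = g_F$ on $F$, and $R_\G(F) = R_\G(K) \cap F$.

Conversely, let the procedure be monotone and hereditary. For $C \in \mathcal{C}$, let $g^C$ be $0$ on $C'$, $+\infty$ on $C \setminus C'$, and $-\infty$ outside $C$. Then $R_{g^C}(C) = \conv(C') = C'$. To see that $\G := \{g^C : C \in \mathcal{C}\}$ is as required, it remains to show that $K' \subseteq R_{g^C}(K)$ for all $K, C \in \mathcal{C}$. Let $x \in K'$, and let $F$ be the face of $K$ that has $x$ in its relative interior \citep[Theorem~18.2]{Rockafellar}. If $F \subseteq C$, then $x \in K' \cap F = F' \subseteq C'$, and $g^C(x) = 0$. Otherwise, pick $p \in F \setminus C$. Then $x$ is a convex combination of points of $F$ in which $p$ has positive weight, so $(g^C)_K(x) = -\infty$.
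\end{proof}

The functions $g^C$ merely record the procedure, and they give no information about sets outside $\mathcal{C}$. The next section shows that much more rigid functions suffice.

\section{Periodic Rules and the Main Theorem}\label{sec:main}

\subsection{Periodic Rules}

A \emph{rule} in $\R^n$ is a pair $(g, \Omega)$, where $\Omega \subseteq \A_n$ and $g : \R^n \to \R \cup \{+\infty\}$ is lower semicontinuous with $g \ge -cw$ for some constant $c \geq 0$. The rule derives the cut $a \le 0$ for every $a \in \Omega$ that satisfies $a < g$ at each point of $K$. We call $g$ its \emph{tolerance}, and set
$$T_{g,\Omega}(K) := \{x \in K : a(x) \le 0 \text{ for all } a \in \Omega \text{ such that } a < g \text{ on } K\}.$$
For a family $\RR$ of rules, let $T_\RR(K) := K \cap \bigcap_{(g,\Omega) \in \RR} T_{g,\Omega}(K)$. This operator is monotone. A rule is \emph{periodic} if
$$\Omega + \Lambda_n = \Omega.$$
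Intersection cuts from $L$ come from the periodic rule with $\Omega = \A_n$ whose tolerance is $+\infty$ on $\intr(L)$ and $0$ elsewhere. Chv\'atal cuts come from the periodic rules with $\Omega = \Lambda_n$ and constant tolerance $f \in (0,1)$.

We first relate rules to envelopes by a standard separation argument.

\begin{lemma}\label{lem:duality}
If $g$ is concave polyhedral and $K \subseteq \R^n$ is closed and convex, then $R_g(K) = T_{g,\A_n}(K)$.
\end{lemma}

\begin{proof}
If $a \in \A_n$ and $a < g$ on $K$, then $a \le g_K$. This gives $R_g(K) \subseteq T_{g,\A_n}(K)$.

Now let $\bar x \in K$ satisfy $g_K(\bar x) > 0$. Write $g = \min\{g_1, \dots, g_m\}$ with $g_i \in \A_n$, and let $V$ be the lineality space of $K$. The linear parts of the $g_i$ agree on $V$, since otherwise $g(\bar x + tv) + g(\bar x - tv) \to -\infty$ as $t \to \infty$ for some $v \in V$. Let $\tilde K$ be the closure of the cone generated by $\{1\} \times K$. Its lineality space is $\tilde V := \{0\} \times V$, and its points with positive first coordinate are the points $\lambda(1,p)$ with $\lambda > 0$ and $p \in K$. Let $\tilde g_i$ be the linear form with $\tilde g_i(1,x) = g_i(x)$, and consider the convex set
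$$E := \Big\{(x,t) \ :\ (1,x) = \sum_{i=1}^m u^i \text{ and } t \ge \sum_{i=1}^m \tilde g_i(u^i) \text{ for some } u^1, \dots, u^m \in \tilde K\Big\}.$$
Moving the $\tilde V$-components of $u^2, \dots, u^m$ to $u^1$ changes neither sum. After this is done, the $u^i$ stay bounded when $x$ does, because $\tilde K$ is a pointed closed cone modulo $\tilde V$. Hence $E$ is closed.

Let $(x,t) \in E$ and $0 < \delta < 1$. Then $x \in K$, and $(1-\delta)u^i + \frac{\delta}{m}(1,x) = \lambda_i (1,p_i)$ with $\lambda_i > 0$ and $p_i \in K$. These vectors sum to $(1,x)$, so
$$g_K(x) \le \sum_i \lambda_i g_i(p_i) \le (1-\delta)t + \frac{\delta}{m}\sum_i g_i(x).$$
Letting $\delta \to 0$ gives $g_K(x) \le t$. Thus $(\bar x, 0) \notin E$, and there are $a \in \A_n$ and $\mu \in \R$ with $a(\bar x) > 0$ and $a(x) < \mu t$ on $E$. The set $E$ contains $(x, g(x))$ for all $x \in K$, and $g(\bar x) > 0$. Therefore $\mu > 0$ and $a/\mu < g$ on $K$, so $\bar x \notin T_{g,\A_n}(K)$.
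\end{proof}

The next lemma is the key step. It turns a periodic rule, whose cuts may form a discrete set, into an envelope condition. We use Dirichlet's theorem in the following form: for each $\eps > 0$ there is an integer $N$ such that, for every $\ell \in \A_n$, some $q \in \{1, \dots, N\}$ and $\ell^* \in \Lambda_n$ satisfy $\|\ell^* - q\ell\| \le \eps$. What matters is that $N$ does not depend on $\ell$. This allows a single function to serve for all sets $K$.

\begin{lemma}\label{lem:dirichlet}
Let $(g,\Omega)$ be a periodic rule, let $F \subseteq \R^n$ be a compact convex set, and let $\bar x \in F \setminus T_{g,\Omega}(F)$. There is a concave polyhedral function $\gamma$ such that $\bar x \notin R_\gamma(F)$ and
$$T_{g,\Omega}(K) \subseteq R_\gamma(K) \quad \text{for every closed convex set } K \subseteq \R^n.$$
\end{lemma}

\begin{proof}
Choose $a \in \Omega$ with $a < g$ on $F$ and $a(\bar x) > 0$. The set $\{a < g\}$ is open, so it contains a polytope $P \supseteq F$. Let $h$ be a violation function of $P$, and let $W$ be as in \eqref{eq:hoffman}. Fix $\eps > 0$ such that $\eps W < a(\bar x)$ and $a + \eps W < g$ on $P$.

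We claim that there is an $M \ge \eps W$ with
\begin{align}
    a + \eps w - Mh < g \quad \text{on } \R^n. \label{eq:penalty}
\end{align}
The set of points that satisfy \eqref{eq:penalty} is open and grows with $M$. It contains $P$, where $w \le W$, and it contains any given point outside $P$ once $M$ is large. For large $M$ it therefore contains the compact set $\{h \le 1\}$. On $\{h \ge 1\}$ we have
$$a + \eps w - g \le (\|a\| + \eps + c)\,w \le 2W(\|a\| + \eps + c)\,h,$$
so \eqref{eq:penalty} holds there as well for large $M$. This proves the claim.

Let $N$ be given by Dirichlet's theorem for $\eps$, and define
$$\gamma := a - \eps W - (N+1)Mh.$$
On $F$, the function $\gamma$ equals the affine function $a - \eps W$, which is positive at $\bar x$. Hence $\bar x \notin R_\gamma(F)$.

Let $K$ be closed and convex, and let $b \in \A_n$ satisfy $b < \gamma$ on $K$. By Lemma~\ref{lem:duality}, it suffices to show that $b \le 0$ on $T_{g,\Omega}(K)$. The affine function $\ell := (a - \eps W - b)/(N+1)$ satisfies $\ell \ge Mh \ge 0$ on $K$. Take $q \in \{1,\dots,N\}$ and $\ell^* \in \Lambda_n$ with $|\ell^* - q\ell| \le \eps w$. Then $a - \ell^* \in \Omega$ by periodicity, and by \eqref{eq:penalty},
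$$a - \ell^* \le a - q\ell + \eps w \le a - Mh + \eps w < g \quad \text{on } K.$$
So the rule derives the cut $a - \ell^* \le 0$ for $K$. On $T_{g,\Omega}(K)$ we obtain
$$a \le \ell^* \le N\ell + \eps w \le N\ell + \eps W + \eps W h \le (N+1)\ell + \eps W,$$
where the last step uses $\eps W h \le Mh \le \ell$. This inequality says that $b \le 0$.
\end{proof}

\subsection{Regular Procedures}

For $K \subseteq \R^n$ and $\ell \in \Lambda_n$, let $K^\ell := \{(x,\ell(x)) : x \in K\} \subseteq \R^{n+1}$ be the set obtained by introducing the slack variable $z = \ell(x)$. Consider a procedure that assigns a closed convex set $K' \subseteq K$ to every closed convex set $K \subseteq \R^n$, for all $n$ from some $n_0$ on. We call it \emph{regular} if the following hold:
\begin{enumerate}[label=(R\arabic*)]
    \item \emph{(Monotonicity)} If $K_1 \subseteq K_2$, then $K_1' \subseteq K_2'$.
    \item \emph{(Slack invariance)} $(K^\ell)' = (K')^\ell$ for all $\ell \in \Lambda_n$.
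    \item \emph{(Continuity)} $K' = \bigcap_{\eps > 0} (K + \eps\BB)'$ if $K$ is compact or a rational polyhedron.
\end{enumerate}
The definition does not refer to integrality. The slack variable may be treated as an integer variable or as a continuous one, so both the pure and the mixed-integer settings are covered. For example, the Chv\'atal closure is regular: the restrictions to $K^\ell$ of the functions in $\Lambda_{n+1}$ are the functions in $\Lambda_n$, and a cut derived for $K$ with tolerance $f < 1$ is derived for $K + \eps\BB$ with tolerance $(1+f)/2$ when $\eps$ is small. The mixed-integer Chv\'atal closure is regular for the same reasons, so regularity alone does not imply the hereditary property.

The following lemma extracts a periodic rule from a single instance of the hereditary property.

\begin{lemma}\label{lem:test}
Consider a regular procedure. Let $P \subseteq \R^n$ be a rational polyhedron, let $\bar x \in P \setminus P'$, and let $h$ be a violation function of $P$ with rational data. Suppose that the hereditary property holds for the face $P \times \{0\}$ of the rational polyhedron $Q := \{(x,z) : z \ge h(x)\}$. Then there is a periodic rule $(g,\Omega)$, with $g$ concave polyhedral, such that $\bar x \notin T_{g,\Omega}(P)$ and
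$$K' \subseteq T_{g,\Omega}(K) \quad \text{for every closed convex set } K \subseteq \R^n.$$
\end{lemma}

\begin{proof}
By (R2) with $\ell = 0$ and the hypothesis, $(\bar x, 0) \notin Q'$. Let $Q_\eps := \{(x,z) : z \ge h(x) - \eps\}$, which is contained in $Q + \eps\BB$. By (R3) and (R1), $(\bar x,0) \notin Q_\eta'$ for some $\eta > 0$. So there is an inequality $b(x) \le \lambda z$, valid for $Q_\eta'$, with $b \in \A_n$ and $b(\bar x) > 0$. After scaling, $\lambda \le 1$. For $0 < \eps \le \eta$, both this inequality and $-\eps \le z$ are valid for $Q_\eps'$. Hence so is
$$a(x) \le z, \qquad \text{where } a := b - (1-\lambda)\eps.$$
Fix $\eps$ small enough that $a(\bar x) > 0$, and define
$$g := a - h + \eps, \qquad \Omega := a + \Lambda_n.$$
Since $a < g$ on $P$, we have $\bar x \notin T_{g,\Omega}(P)$.

Let $K$ be closed and convex, and suppose that $a - \ell < g$ on $K$, where $\ell \in \Lambda_n$. Then $\ell > h - \eps$ on $K$, so $K^\ell \subseteq Q_\eps$. By (R2) and (R1), $(K')^\ell = (K^\ell)' \subseteq Q_\eps'$. Thus $a - \ell \le 0$ on $K'$.
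\end{proof}

\subsection{The Characterization}

We say that an operator $R$ \emph{represents} a procedure in $\R^n$ if $K' \subseteq R(K)$ for every closed convex set $K \subseteq \R^n$, with equality whenever $K$ is compact.

\begin{theorem}\label{thm:main}
For a regular procedure, the following statements, each taken over all $n \ge n_0$, are equivalent.
\begin{enumerate}[label=(\alph*)]
    \item $F' = P' \cap F$ for every bounded facet $F$ of a rational polyhedron $P \subseteq \R^n$.
    \item The procedure is represented in $\R^n$ by $T_\RR$ for a family $\RR$ of periodic rules.
    \item The procedure is represented in $\R^n$ by $R_\G$ for a family $\G$ of concave polyhedral functions.
    \item $F' = K' \cap F$ for every compact face $F$ of a closed convex set $K \subseteq \R^n$.
    \item For every compact convex set $C \subseteq \R^n$ and every open set $U \supseteq C'$, there is a $\theta > 0$ such that, for all closed convex sets $K \subseteq \R^n$ and all $s \in \A_n$ that are nonnegative on $K$,
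    $$K \cap \{s \le 1\} \subseteq C \quad \Longrightarrow \quad K' \cap \{s \le \theta\} \subseteq U.$$
\end{enumerate}
Moreover, for any monotone procedure in a fixed dimension, regular or not, (b) implies (c), and (c) implies (d) and (e).
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\RR$ consist of all periodic rules $(g,\Omega)$ such that $K' \subseteq T_{g,\Omega}(K)$ for every closed convex $K \subseteq \R^n$. Let $K$ be compact and $\bar x \in K \setminus K'$. By (R3), $\bar x \notin (K + \eps\BB)'$ for some $\eps > 0$. Choose a full-dimensional rational polytope $P$ with $K \subseteq P \subseteq K + \eps\BB$. Then $\bar x \in P \setminus P'$, and $P \times \{0\}$ is a bounded facet of the polyhedron $Q$ in Lemma~\ref{lem:test}. That lemma gives a rule $(g,\Omega) \in \RR$ with $\bar x \notin T_{g,\Omega}(P) \supseteq T_{g,\Omega}(K)$. Hence $T_\RR(K) = K'$.

(b)$\Rightarrow$(c). Let $\G$ consist of all concave polyhedral functions $\gamma$ such that $K' \subseteq R_\gamma(K)$ for every closed convex $K \subseteq \R^n$. Let $F$ be a compact convex set and $\bar x \in F \setminus F'$. Then $\bar x \notin T_{g,\Omega}(F)$ for some $(g,\Omega) \in \RR$. The function $\gamma$ from Lemma~\ref{lem:dirichlet} belongs to $\G$, and $\bar x \notin R_\gamma(F)$. Hence $R_\G(F) = F'$.

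(c)$\Rightarrow$(d). By monotonicity and Theorem~\ref{thm:general},
$$F' \subseteq K' \cap F \subseteq R_\G(K) \cap F = R_\G(F) = F'.$$
The implication (d)$\Rightarrow$(a) is trivial.

(c)$\Rightarrow$(e). We may assume that the compact set $C \setminus U$ is nonempty, since otherwise $\theta = 1$ works. This set is disjoint from $C' = R_\G(C)$. By Lemma~\ref{lem:duality} and compactness, there are $g_1, \dots, g_r \in \G$, $b_1, \dots, b_r \in \A_n$ and $\delta > 0$ such that
$$b_j < g_j \text{ on } C \text{ for all } j, \qquad \max_j b_j > \delta \text{ on } C \setminus U.$$
Let $\kappa$ be a common Lipschitz constant of the functions $b_j - g_j$ and let $D$ be the diameter of $C$, both in the Euclidean norm. Put $M := 2\kappa D + 1$ and $\theta := \min\{1/2,\ \delta/M\}$.

Let $K$ and $s$ be as in (e) with $K \cap \{s \le 1\} \subseteq C$, and let $\bar x \in K'$ satisfy $s(\bar x) \le \theta$. Then $\bar x \in C$. We claim that $b_j - Ms < g_j$ on $K$. This is clear at the points with $s \le 1$, as they lie in $C$. If $x \in K$ and $s(x) > 1$, the point $y := \bar x + (x - \bar x)/(2s(x))$ lies in $K$ and has $s(y) \le 1$. So $y \in C$ and $\|x - \bar x\|_2 \le 2Ds(x)$. Consequently $(b_j - g_j)(x) < 2\kappa D s(x) \le Ms(x)$, which proves the claim. Since $\bar x \in R_\G(K)$, we get $b_j(\bar x) \le Ms(\bar x) \le \delta$ for all $j$. Therefore $\bar x \in U$.

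(e)$\Rightarrow$(a). Write $F = P \cap \{s = 0\}$, where $s \in \A_n$ is nonnegative on $P$, and let $\eps > 0$. By Hoffman's bound, after multiplying $s$ by a large constant we have $P \cap \{s \le 1\} \subseteq F + \eps\BB$. By (e), $P' \cap F$ lies in every open set containing $(F + \eps\BB)'$, and hence in $(F + \eps\BB)'$. Now (R3) gives $P' \cap F \subseteq F'$.
\end{proof}

The implication (a)$\Rightarrow$(d) is a transfer principle. For a regular procedure, no separate argument is needed for irrational data, curved boundaries or non-exposed faces. Statement (e) strengthens the property by replacing the face with a cap, with a constant $\theta$ that depends neither on $K$ nor on the direction of the cap.

\begin{remark}\label{rem:regular}
Regularity excludes no operator of the form in (c). Given a family $\G$ of concave polyhedral functions on $\R^n$, view them as functions on $\R^{n+k}$ that ignore the last $k$ variables. The resulting procedure $R_\G$ clearly satisfies (R1) and (R2). By Lemma~\ref{lem:duality} its values are closed, and it satisfies (R3): if $a < g$ on $K$ and $a(\bar x) > 0$, then $a - a(\bar x)/2 < g$ on $K + \eps\BB$ for small $\eps$, because $a - g$ is Lipschitz. Thus an operator on the compact convex subsets of $\R^n$ is a $\G$-closure with concave polyhedral functions if and only if it extends to a regular hereditary procedure.
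\end{remark}

\subsection{Unbounded Faces of Rational Polyhedra}

For rational polyhedra, periodic rules characterize the property for all faces. Part (a) below is the rotation argument of \citet{Schrijver}.

\begin{theorem}\label{thm:poly}
\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item If $\RR$ is a family of periodic rules with concave polyhedral tolerances, then $T_\RR(F) = T_\RR(P) \cap F$ for every face $F$ of a rational polyhedron $P$.
    \item Conversely, if a regular procedure is hereditary on rational polyhedra, then in each dimension there is such a family $\RR$ with $P' = T_\RR(P)$ for every rational polyhedron $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume $F \ne \emptyset$, and write $F = P \cap \{s \le 0\}$, where $s \in \Lambda_n$ is nonnegative on $P$. Let $(g,\Omega) \in \RR$ with $g = \min_i g_i$, and let $a \in \Omega$ satisfy $a < g$ on $F$. For each $i$, the linear program $\max\{(a - g_i)(x) : x \in P,\ s(x) \le 0\}$ attains a negative optimal value. By linear programming duality, $a - g_i - M_i s < 0$ on $P$ for some $M_i \ge 0$. For an integer $M \ge \max_i M_i$, we have $a - Ms \in \Omega$ and $a - Ms < g$ on $P$. The resulting cut for $P$ coincides with $a \le 0$ on $F$. Hence $T_\RR(P) \cap F \subseteq T_\RR(F)$, and monotonicity gives equality.

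(b) Take the rules given by Lemma~\ref{lem:test} for all rational polyhedra $P$ and all $\bar x \in P \setminus P'$.
\end{proof}

\section{Applications to Cutting-Plane Procedures}\label{sec:applications}

\subsection{The Chv\'atal Closure}

For a nonzero subgroup $\Gamma$ of $\Z^n$, define
$$K^\Gamma := \Big\{x \in K : \pi x \le \big\lfloor \sup_{y \in K} \pi y \big\rfloor \text{ for all } \pi \in \Gamma \text{ for which the supremum is finite}\Big\}.$$
The Chv\'atal closure is the case $\Gamma = \Z^n$. The mixed-integer Chv\'atal closure with $p < n$ integer variables is the case $\Gamma = \Z^p \times \{0\}$. Periodicity is exactly what separates the two.

\begin{corollary}[Chv\'atal closure]\label{cor:chvatal}
If $\Gamma$ has rank $n$, then $K \mapsto K^\Gamma$ satisfies statements (b)--(e) of Theorem~\ref{thm:main} in $\R^n$ and is hereditary on rational polyhedra. If $\Gamma$ has smaller rank, the hereditary property fails for a rational triangle.
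\end{corollary}

\begin{proof}
The procedure is given by the rules $(f,\Omega)$ with constant tolerance $f \in (0,1)$ and $\Omega := \{\pi x - \pi_0 : \pi \in \Gamma,\ \pi_0 \in \Z\}$. If $\Gamma$ has rank $n$, the group $\Omega$ contains $k\Lambda_n$ for some integer $k \ge 1$. The rules $(f/k, \Omega/k)$ then define the same procedure and are periodic, so Theorems~\ref{thm:main} and~\ref{thm:poly} apply.

Otherwise, take a rational vector $d \ne 0$ orthogonal to $\Gamma$. Choose $\bar\pi \in \Gamma$, $u \in \Z^n$ and a rational $\tau \in (0,1)$ with $\tau\bar\pi u \notin \Z$. Let $\Delta := \conv\{0, u, \tau u + d\}$. Every $\pi \in \Gamma$ attains its maximum over $\Delta$ at $0$ or at $u$, so $\Delta^\Gamma = \Delta$. But the vertex $F = \{\tau u + d\}$ has $F^\Gamma = \emptyset$.
\end{proof}

The triangle is modeled on the mixed-integer example of \citet{CP}. For $\Gamma = \Z^n$, the new statements are (c) and (e). In particular, on compact convex sets the Chv\'atal closure is the $\G$-closure of one fixed family of concave polyhedral functions.

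\subsection{The \texorpdfstring{$k$}{k}-Halfspace Closure}

Fix $k \ge 1$. Extending the definition of \citet{BJ} to closed convex sets, let $\mathcal{H}_k(K)$ be the intersection of $K$ with the sets $Q_I$, where $Q$ ranges over the polyhedra that contain $K$ and are defined by $k$ rational inequalities. For $k = 1$ this is the Chv\'atal closure. To obtain periodic rules, we must rotate the $k$ inequalities simultaneously without using an additional one.

\begin{lemma}\label{lem:halfspace}
Let $Q = \{b_1 \le 0, \dots, b_k \le 0\}$ with $b_i \in \Lambda_n$, and let $\bar x \in Q \setminus Q_I$. There are positive integers $m_1, \dots, m_k$ and a function $a \in \A_n$ with $a(\bar x) > 0$ such that, for all $(x,z) \in \Z^{n+1}$,
$$b_i(x) \le m_i z \ \text{ for } i = 1, \dots, k \quad \Longrightarrow \quad a(x) \le z.$$
\end{lemma}

\begin{proof}
Let $\beta_i$ be the linear part of $b_i$. Suppose first that some $v \in \Z^n$ satisfies $m_i := -\beta_i v > 0$ for all $i$. Then $Q_I \neq \emptyset$, and $v$ lies in the interior of its recession cone. Choose $a \in \A_n$ with $a \le 0$ on $Q_I$ and $a(\bar x) > 0$. The linear part $\alpha$ of $a$ is nonzero and is nonpositive on the recession cone, so after scaling $\alpha v = -1$. If $(x,z) \in \Z^{n+1}$ satisfies $b_i(x) \le m_i z$ for all $i$, then $x + zv \in Q \cap \Z^n$, and so $a(x) - z = a(x + zv) \le 0$.

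If no such $v$ exists, then by Gordan's theorem some convex combination of the $b_i$ is a constant $c$. Let every $m_i$ equal an integer $M > |c|$, and let $\hat Q := \{(x,z) : b_i(x) \le Mz \text{ for all } i\}$. On $\hat Q$ we have $z \ge c/M > -1$. So $z \ge 0$ on $\hat Q_I$, and $\hat Q_I \cap \{z = 0\} = Q_I \times \{0\}$. Hence some inequality $a(x) \le \lambda z$ with $a(\bar x) > 0$ is valid for $\hat Q_I$. Since $z \ge 0$ on $\hat Q_I$, we may increase $\lambda$ until it is positive, and then scale so that $\lambda = 1$.
\end{proof}

\begin{corollary}[$k$-halfspace closure]\label{cor:halfspace}
For every $k \ge 1$, we have $\mathcal{H}_k(F) = \mathcal{H}_k(K) \cap F$ whenever $F$ is a compact face of a closed convex set $K$, or any face of a rational polyhedron $K$.
\end{corollary}

\begin{proof}
For each $Q$ and $\bar x$ as in Lemma~\ref{lem:halfspace}, form the periodic rule
$$g := a - \max_i \frac{b_i - 1/2}{m_i}, \qquad \Omega := a + \Lambda_n,$$
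and let $\RR$ be the family of these rules. By Theorems~\ref{thm:main} and~\ref{thm:poly}, it suffices to show that $\mathcal{H}_k = T_\RR$.

Suppose that $a - \ell < g$ on $K$, where $\ell \in \Lambda_n$. Then $K$ lies in the polyhedron defined by the $k$ inequalities $b_i - m_i\ell \le 1/2$. Its integer points satisfy $b_i \le m_i \ell$ for all $i$, and hence $a \le \ell$ by Lemma~\ref{lem:halfspace}. Thus $\mathcal{H}_k(K) \subseteq T_\RR(K)$. Conversely, if $\bar x \in K \subseteq Q$ and $\bar x \notin Q_I$, then the rule formed from $Q$ and $\bar x$ has $a < g$ on $K$ and $a(\bar x) > 0$. So $\bar x \notin T_\RR(K)$.
\end{proof}

\subsection{The Sherali--Adams and Lasserre Hierarchies}

We use the description of these hierarchies by certificates, which makes sense for any closed convex set $K \subseteq [0,1]^n$. Let $\Sigma$ and $\Sigma_0$ be convex cones of nonnegative functions on $\{0,1\}^n$ such that
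\begin{align}
    \text{for every } \sigma \in \Sigma \text{ there is a constant } M > 0 \text{ with } M - \sigma \in \Sigma. \label{eq:unit}
\end{align}
Let $K^\Sigma$ be the intersection of $K$ with all cuts $a \le 0$, $a \in \A_n$, for which there is an identity
\begin{align}
    -a = \sigma_0 + \sum_{j=1}^r \sigma_j u_j \quad \text{on } \{0,1\}^n, \qquad \sigma_0 \in \Sigma_0,\ \ \sigma_1, \dots, \sigma_r \in \Sigma,\ \ u_1, \dots, u_r \in \A_n, \label{eq:certificate}
\end{align}
in which each $u_j$ is nonnegative on $K$.

For level $t$ of the Sherali--Adams hierarchy, $\Sigma_0 = \{0\}$ and $\Sigma$ is generated by the products $\prod_{i \in J} x_i \prod_{i \in S \setminus J}(1 - x_i)$ with $J \subseteq S$ and $|S| = t$. Condition \eqref{eq:unit} holds because the products with a given $S$ sum to $1$. For level $t$ of the Lasserre hierarchy, $\Sigma$ and $\Sigma_0$ consist of the sums of squares of polynomials of degree at most $t$ and $t+1$, respectively. To check \eqref{eq:unit}, let $\chi$ be the vector of the functions $\prod_{i \in S}(1 - 2x_i)$ with $|S| \le t$, and write $\sigma = \chi^\top Y \chi$ with $Y \succeq 0$. For large $\mu$ we have $\chi^\top(\mu I - Y)\chi \in \Sigma$, and $\chi^\top\chi$ is constant. When $K$ is a polytope, these are the usual dual descriptions of the two relaxations (see \citealp{Laurent}).

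\begin{corollary}[Sherali--Adams and Lasserre hierarchies]
There is a family $\G$ of concave polyhedral functions on $\R^n$ such that $K^\Sigma = R_\G(K)$ for all closed convex sets $K \subseteq [0,1]^n$. In particular, $F^\Sigma = K^\Sigma \cap F$ for every face $F$ of $K$.
\end{corollary}

\begin{proof}
Let $\G$ consist of the functions $a + \min_j u_j$, taken over all identities \eqref{eq:certificate} with $\sum_{j=1}^r \sigma_j = 1$. If $b \in \A_n$ and $b < a + \min_j u_j$ on $K$, then each $u_j + a - b$ is positive on $K$, and $-b = \sigma_0 + \sum_j \sigma_j(u_j + a - b)$ on $\{0,1\}^n$. So $b \le 0$ on $K^\Sigma$, and Lemma~\ref{lem:duality} gives $K^\Sigma \subseteq R_\G(K)$.

Conversely, let \eqref{eq:certificate} certify the cut $a \le 0$ for $K$. Using \eqref{eq:unit}, append a term with $\sigma_{r+1} = M - \sum_{j=1}^r \sigma_j$ and $u_{r+1} = 0$, and divide the identity by $M$. Then $a/M + \min\{0, u_1, \dots, u_r\}$ belongs to $\G$ and equals $a/M$ on $K$. Hence $a \le 0$ on $R_\G(K)$. The last statement follows from Theorem~\ref{thm:general}.
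\end{proof}

\section{Limits of the Characterization}\label{sec:counter}

In this section, $K'$ denotes the Chv\'atal closure, which is regular and satisfies all statements of Theorem~\ref{thm:main}. Each of its cuts has the form $a \le 0$, where $a \in \Lambda_n$ and $a < 1$ on $K$.

\subsection{A Counterexample for \texorpdfstring{$\LL$}{L}-Closures}

The first example shows that the passage from sets to functions is needed for a converse.

\begin{example}\label{ex:L}
There is no family $\LL$ of convex sets in $\R^2$ such that $R_\LL(P) = P'$ for all rational polygons $P$.
\end{example}

Suppose that $\LL$ is such a family. The rectangle $P = [\frac14,\frac34] \times [-5,5]$ has $P' = \emptyset$, so $(\frac12,0) \notin \conv(P \setminus \intr(L))$ for some $L \in \LL$. This convex hull is compact. By strict separation, $\intr(L)$ contains the intersection of $P$ with a closed halfplane whose boundary passes through the center $(\frac12,0)$. It therefore contains one of the four closed quarters of $P$. The reflections $x_1 \mapsto 1 - x_1$ and $x_2 \mapsto -x_2$ preserve $\Z^2$ and $P$, so we may assume that $[\frac12,\frac34] \times [0,5] \subseteq \intr(L)$.

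Let $\Delta := \conv\{(0,0), (1,0), (\frac23,5)\}$. The points of $\Delta$ with $x_2 \ge \frac{15}{4}$ lie in this quarter, so $R_\LL(\Delta)$ does not contain $\bar x := (\frac23, 4) \in \Delta$. On the other hand, let $a \in \Lambda_2$ satisfy $a < 1$ on $\Delta$. If the coefficient of $x_2$ is positive, then $a(\bar x) \le a(\frac23,5) - 1 < 0$. Otherwise $a(\bar x) \le a(\frac23,0) \le 0$, because $a \le 0$ at the integer points $(0,0)$ and $(1,0)$. Hence $\bar x \in \Delta'$, a contradiction.

\subsection{A Counterexample for Unbounded Faces}

\begin{example}\label{ex:unbounded}
Consider the closed convex set
$$K := \{x \in \R^3 : (x_2 - \tfrac12)^2 \le x_1 x_3,\ x_1 \ge 0,\ x_3 \ge 0\}$$
and its face $F = K \cap \{x_3 = 0\} = \{(t,\frac12,0) : t \ge 0\}$. Then $F' \ne K' \cap F$.
\end{example}

Clearly $F' = \emptyset$. Let $\bar x := (1,\frac12,0)$, and let $a = \alpha_0 + \alpha_1x_1 + \alpha_2x_2 + \alpha_3x_3 \in \Lambda_3$ satisfy $a < 1$ on $K$. Then $\alpha_1 \le 0$. If $\alpha_1 \le -1$, then $a(\bar x) \le a(0,\frac12,0) - 1 < 0$. If $\alpha_1 = 0$, then $\alpha_2 = 0$, since $(t^2, \frac12 + t, 1) \in K$ for all $t \in \R$. In that case $a(\bar x) = \alpha_0$ is an integer less than $1$. Hence $\bar x \in K' \cap F$.

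Thus statement (d) of Theorem~\ref{thm:main} does not extend to unbounded faces. By Theorem~\ref{thm:general}, the equality in (c) does not extend to all closed convex sets either.

\section{The Closure Defined by All Corner Polyhedra}\label{sec:corner}

Let $P = \{x \in \R^n_+ : Ax = b\}$, where the data are rational and $A$ has full row rank. For a basis $B$ of $A$ with nonbasic index set $N$, let
$$\corner(B) := \conv\{x \in \Z^n : Ax = b,\ x_j \ge 0 \text{ for } j \in N\}.$$
Let $\CC(P)$ be the intersection of $P$ with $\corner(B)$ over all bases, and let $\CC_{FB}(P) \supseteq \CC(P)$ be the intersection over the feasible bases only. As in \citet{CP}, a face is put in standard form by appending equations $x_j = 0$.

\subsection{A Counterexample}

\begin{example}\label{ex:corner}
Let $P$ be the four-dimensional polytope of points $(x,s) \in \R^4_+ \times \R^4_+$ with
\begin{align*}
    s_1 &= x_1 + x_2 - x_3 - 4x_4, & s_2 &= 1 + x_1 - x_2 - x_3,\\
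    s_3 &= 1 - x_1 + x_2 - x_3, & s_4 &= 2 - x_1 - x_2 - x_3,
\end{align*}
and let $F$ be its facet $x_4 = 0$. Then $\CC(F) \ne \CC(P) \cap F$ and $\CC_{FB}(F) \ne \CC_{FB}(P) \cap F$.
\end{example}

We identify points by their $x$-coordinates, noting that $s$ is integral whenever $x$ is. It suffices to show that $\bar x := (\frac12,\frac12,\frac12,0) \in F$ lies in $\CC(F)$ but not in $\CC_{FB}(P)$.

The basis $B$ of $P$ formed by $x_1, \dots, x_4$ has the feasible, fractional basic solution $(\frac12,\frac12,1,0)$. So $s \neq 0$ at every integer point of $\corner(B)$, and there
$$s_1 + s_2 + s_3 + s_4 = 4(1 - x_3 - x_4)$$
is positive. Hence $x_3 + x_4 \le 0$ is valid for $\corner(B)$, and $\bar x \notin \CC_{FB}(P)$.

A basis of $F$ has three nonbasic variables, so some $s_i$ is basic and its sign constraint is dropped. Let $v^1, \dots, v^4$ be $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$. When $x_4 = 0$ and $(x_1,x_2) \in [0,1]^2$, we have $s_j = \|(x_1,x_2) - v^j\|_1 - x_3$. The integer point $(v^i, 1, 0)$ therefore satisfies every sign constraint except $s_i \ge 0$, and the integer point $((1,1) - v^i, 0, 0)$ satisfies all of them. Their midpoint is $\bar x$. So $\bar x$ lies in every corner polyhedron of $F$.

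\subsection{Hereditary Strengthenings}

The failure cannot be repaired by adding cuts, short of computing the integer hull. The proof replaces equations by congruences with a large modulus, a device that goes back to \citet{BS}.

\begin{theorem}\label{thm:corner}
Consider a hereditary procedure on rational polyhedra that satisfies $(P \times \{0\})' = P' \times \{0\}$. Suppose that $P_I \subseteq P' \subseteq \CC(P)$ for every description of a polyhedron $P$ in standard form. Then $F' = F_I$ for every rational polytope $F$ in standard form.
\end{theorem}

\begin{proof}
Let $F = \{x \in \R^n_+ : Ax = b\}$ be nonempty and bounded, where $A$ has $m$ rows. By Gordan's theorem, the row space of $A$ contains a positive vector, and hence it has a basis of positive rational vectors. We may therefore assume that $A$ and $b$ are integral and that $A$ is positive. Fix an integer $M > \max_i |b_i|$, and let
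$$P := \{(x,s) \in \R^n_+ \times \R^m_+ : Ax - Ms = b\}.$$
Let $B$ be the basis formed by $s$. If $x \ge 0$, then every entry of $s = (Ax - b)/M$ exceeds $-1$. So all integer points of $\corner(B)$ lie in $P$, which gives $\corner(B) = P_I$ and $P' = P_I$. The hereditary property for the face $P \cap \{s = 0\} = F \times \{0\}$ now yields
$$F' \times \{0\} = (F \times \{0\})' = P_I \cap \{s = 0\} = F_I \times \{0\}. \qedhere$$
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For regular procedures, the hereditary property on compact faces has a single explanation, which can be stated either through periodic rules or through envelopes of concave polyhedral functions. Intersection cuts and Chv\'atal cuts are the two extreme kinds of periodic rule, with $\Omega = \A_n$ and $\Omega = \Lambda_n$. Corollary~\ref{cor:halfspace} and Example~\ref{ex:corner} also show what goes wrong for corner polyhedra. Integer hulls of relaxations with a fixed number of inequalities give a hereditary procedure, whereas a corner relaxation of a facet has one inequality fewer than a corner relaxation of the polyhedron.

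Our characterizations concern procedures that depend only on the underlying set. They do not cover procedures that depend on its description, such as the Dantzig closure treated by Theorem~2 of \citet{CP}, and we do not know a comparable characterization for those. It would also be interesting to determine the best constant $\theta$ in Theorem~\ref{thm:main}(e) for the Chv\'atal closure. Our proof passes through Dirichlet's theorem, and so loses a factor that is exponential in the dimension.

\begin{thebibliography}{99}

\bibitem[Averkov(2012)]{Averkov}
G.~Averkov. On finitely generated closures in the theory of cutting planes. \emph{Discrete Optimization}, 9:209--215, 2012.

\bibitem[Balas(1971)]{Balas}
E.~Balas. Intersection cuts---a new type of cutting planes for integer programming. \emph{Operations Research}, 19:19--39, 1971.

\bibitem[Basu and Jiang(2021)]{BJ}
A.~Basu and H.~Jiang. Two-halfspace closure. arXiv:2006.11587, version of August 2021.

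\bibitem[Bell(1974)]{Bell}
D.~E. Bell. Intersections of corner polyhedra. Research Memorandum RM-74-014, IIASA, Laxenburg, 1974.

\bibitem[Bell and Fisher(1975)]{BF}
D.~E. Bell and M.~L. Fisher. Improved integer programming bounds using intersections of corner polyhedra. \emph{Mathematical Programming}, 8:345--368, 1975.

\bibitem[Bell and Shapiro(1977)]{BS}
D.~E. Bell and J.~F. Shapiro. A convergent duality theory for integer programming. \emph{Operations Research}, 25:419--434, 1977.

\bibitem[Braun and Pokutta(2014)]{BP}
G.~Braun and S.~Pokutta. A short proof for the polyhedrality of the Chv\'atal--Gomory closure of a compact convex set. \emph{Operations Research Letters}, 42:307--310, 2014. arXiv:1207.4884.

\bibitem[Cornu\'ejols and Patil(2026)]{CP}
G.~Cornu\'ejols and V.~Patil. A hereditary property of cutting plane procedures. arXiv:2609.02038, 2026.

\bibitem[Dadush et~al.(2014)]{DDV}
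D.~Dadush, S.~S. Dey, and J.~P. Vielma. On the Chv\'atal--Gomory closure of a compact convex set. \emph{Mathematical Programming}, 145:327--348, 2014.

\bibitem[Dey and Pokutta(2014)]{DP}
S.~S. Dey and S.~Pokutta. Design and verify: a new scheme for generating cutting-planes. \emph{Mathematical Programming}, 145:199--222, 2014.

\bibitem[Dunkel and Schulz(2013)]{DS}
J.~Dunkel and A.~S. Schulz. The Gomory--Chv\'atal closure of a nonrational polytope is a rational polytope. \emph{Mathematics of Operations Research}, 38:63--91, 2013.

\bibitem[Hoffman(1952)]{Hoffman}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Keller(2019)]{Keller}
W.~Keller. \emph{Tightening the Chv\'atal and split operator via low-codimensional lineality spaces}. PhD thesis, Otto-von-Guericke-Universit\"at Magdeburg, 2019.

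\bibitem[Laurent(2003)]{Laurent}
M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Mathematics of Operations Research}, 28:470--496, 2003.

\bibitem[Meyer(1974)]{Meyer}
R.~R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. \emph{Mathematical Programming}, 7:223--235, 1974.

\bibitem[Pokutta and Schulz(2010)]{PS}
S.~Pokutta and A.~S. Schulz. On the rank of cutting-plane proof systems. In \emph{IPCO 2010}, LNCS 6080, pages 450--463, 2010.

\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schrijver(1980)]{Schrijver}
A.~Schrijver. On cutting planes. \emph{Annals of Discrete Mathematics}, 9:291--296, 1980.

\bibitem[Tawarmalani and Sahinidis(2002)]{TS}
M.~Tawarmalani and N.~V. Sahinidis. Convex extensions and envelopes of lower semi-continuous functions. \emph{Mathematical Programming}, 93:247--263, 2002.

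\end{thebibliography}

\end{document}
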